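# Many Receivers Cost a Factor of e: Heavy-Traffic Multicast Delay over Low-SNR Block Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong and Fan showed that a constant rate stream sent over a low-SNR block Rayleigh fading channel at load $\theta$ has mean delay asymptotic to $1/(2(1-\theta))$ blocks as $\theta\to1$. We determine how far this law extends when the same stream must be delivered, in order, to $N$ independently fading receivers. Blocks are long, the power is constant, all terminals know the gains, decoding times are determined by the gains, and there is no output feedback. For every fixed $N$, we construct a code whose mean delay is asymptotically at most $e$ times the single-receiver value. We then prove that no code can improve the factor $e$ for the delay averaged over receivers, when $\theta\to1$ first and $N\to\infty$ afterwards. For two receivers the optimal factor is exactly $3/2$. Both lower bounds hold even if all future gains are known. For any power gain $\gamma$ with unit mean, a positive density and a finite third moment, the factor $e$ is replaced by $2/\mathsf E|\gamma-1|$.

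**Keywords:** block Rayleigh fading channel, multicast, queueing analysis, packet delay, heavy traffic.

## I. Introduction

A stream of constant rate needs a buffer to cross a fading channel, and the time spent in that buffer grows as the rate approaches capacity. Dong and Fan [1], [2] computed this delay for block Rayleigh fading at low SNR. The service in a block is then exponential, and its lack of memory yields a closed form whose leading term is $1/(2(1-\theta))$.

Their transmitter always sends the oldest data that the receiver lacks. This rule has no direct counterpart when several receivers want the same stream. Each of them can support any load below one, but fading leaves them at different points of the stream. Old data is useless to a receiver that is ahead, and new data does not help a receiver that is behind to catch up.

For fading multicast, Gopala and El Gamal [3] studied how throughput and delay scale with the number of users, and Cocco, Gündüz and Ibars [4] studied streaming to a common deadline. The work closest to ours concerns erasure channels with feedback. For two receivers, the scheme of Durvy, Fragouli and Thiran [5] achieves full throughput with instantaneous decoding. Sundararajan, Shah and Médard [6] asked how close multicast can come to the single-receiver delay. They conjectured that their three-receiver code has in-order delay $O(1/(1-\theta))$. The moving window code of Wu et al. [7] has delay independent of the number of receivers, with a bound of order $(1-\theta)^{-2}$ near capacity. These papers do not identify the optimal heavy-traffic constant, and we know of no earlier converse that does.

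In this paper we find that constant in the channel model of [1], for two receivers and in the limit of many. Let $D_N(\theta)$ be the least mean in-order delay, averaged over $N$ receivers, in the model of Section II. Let the power gain $\gamma$ have mean one, variance $\sigma^2$, a positive density and a finite third moment, and put $\alpha=\mathsf E(\gamma-1)^+=\frac12\mathsf E|\gamma-1|$. Theorems 1 and 2 give

$$\lim_{N\to\infty}\liminf_{\theta\to1}(1-\theta)D_N(\theta)=\lim_{N\to\infty}\limsup_{\theta\to1}(1-\theta)D_N(\theta)=\frac{\sigma^2}{2\alpha}.\tag{1}$$

The single-receiver constant is $\sigma^2/2$, so many receivers cost a factor $1/\alpha$. For Rayleigh fading this factor is $e$. Theorem 3 shows that two Rayleigh receivers cost exactly $3/2$.

The factor has a simple explanation. Send each packet in the block in which it arrives. A receiver in a fade records a shortfall, which is repaired when its own gain is high. If repairs waste nothing, the total shortfall evolves as the queue of [1]. However, shortfall accumulates at only about $\alpha$ per block, so a backlog $Q$ is spread over $Q/\alpha$ blocks of the stream. In the other direction, some of many receivers are always well ahead. Concavity of mutual information lets us replace them by one receiver with almost no fading. Keeping that receiver supplied forces the others to collect information about packets they cannot yet deliver.

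Several tools are borrowed. Decoding a common codeword with different side information follows Tuncel [8]. Sorting retransmissions by the set of receivers that know the data is standard for erasure broadcast [9]. The analysis of our repair queues uses the drift method of Eryilmaz and Srikant [10], and the concavity theorem is due to Payaró and Palomar [11].

Section II defines the model. Section III constructs the code, and Section IV proves the matching lower bound. Section V treats two receivers. Section VI evaluates the constants, and Section VII concludes.

## II. System Model and Queueing Formulation

### A. The Multicast Channel Model

Let $\gamma_{j,n}$ be the power gain of receiver $j\in\{1,\dots,N\}$ in block $n\ge1$. The gains are i.i.d. over $j$ and $n$. Their law has mean one, variance $\sigma^2$, a positive density on $(0,\infty)$ and a finite third moment. For Rayleigh fading the law is exponential, with $\sigma=1$ and $\alpha=1/e$.

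In block $n$ the transmitter sends a real vector $X_n$ with $\|X_n\|^2\le2\nu$, and receiver $j$ observes

$$Y_{j,n}=\sqrt{\gamma_{j,n}}\,X_n+\zeta_{j,n},$$

where the noise vectors are independent and standard Gaussian. The dimension $d$ of $X_n$ is finite but unrestricted, and may depend on the gains. The capacity $\frac d2\ln(1+2\nu\gamma/d)$ of a block increases to $\nu\gamma$ nats as $d\to\infty$. This is the low SNR service of [1].

Packet $W_n$ arrives at the start of block $n$. The packets are independent and uniform on $e^{\theta\nu}$ values, where $0<\theta<1$ and $\nu$ is such that this number is an integer. In block $n$ every terminal knows all gains of blocks $1,\dots,n$. The input $X_n$ is a function of these gains and of $W_1^n=(W_1,\dots,W_n)$.

### B. Packet Delay

A *schedule* consists of integers $K_j(n)\in\{0,\dots,n\}$ that are nondecreasing in $n$ and determined by the gains up to block $n$. It is *achievable at load $\theta$* if, for every horizon $T$, there are codes with the following property. With probability tending to one as $\nu\to\infty$, every receiver $j$ correctly outputs the first $K_j(n)$ packets at the end of every block $n\le T$. The limit $\nu\to\infty$ expresses the assumption of [1] that a block carries its Shannon capacity.

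Let $B_j(n)=n-K_j(n)$ be the number of undelivered packets. One packet arrives per block, so we define the mean delay in the form given by Little's law:

$$D=\limsup_{T\to\infty}\frac1{NT}\sum_{j=1}^N\sum_{n=1}^T\mathsf E B_j(n).$$

Let $D_N(\theta)$ be the infimum of $D$ over achievable schedules. This counts whole blocks. The vestige time of [1] is less than one block and does not affect our limits.

Let $D_N^*(\theta)\le D_N(\theta)$ be the same infimum when the schedule and the code may depend on all past and future gains. The packets still arrive one per block.

### C. The Reference Queues

If receiver $j$ were alone, its backlog in units of $\nu$ nats would be

$$Q_j(n)=\big(Q_j(n-1)+\theta-\gamma_{j,n}\big)^+,\qquad Q_j(0)=0.\tag{2}$$

The law of $Q_j(n)$ increases to a stationary law as $n\to\infty$. Let $Q_1,Q_2$ be independent with that law. For Rayleigh fading it is the M/D/1 waiting time law, with mean $\theta^2/(2(1-\theta))$. By Kingman's limit theorem [12], $(1-\theta)Q_1$ converges in law to an exponential variable of mean $1/2$. The means converge too, so the family is uniformly integrable, and

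$$(1-\theta)\,\mathsf E\max(Q_1,Q_2)\to3/4\qquad(\theta\to1).\tag{3}$$

We will repeatedly use the following bound on partial sums.

**Lemma 1.** Let $\chi_1,\chi_2,\dots$ be i.i.d. with finite variance $v$, and let $\kappa>0$. For every $n$ there is a random variable $Z(n)\ge0$ with $\mathsf EZ(n)\le v/\kappa$ such that

$$\Big|\sum_{h=t+1}^n(\chi_h-\mathsf E\chi_h)\Big|\le\kappa(n-t)+Z(n)\qquad\text{for all }0\le t\le n.$$

*Proof.* The maximum of a random walk started at zero, with drift $-\kappa$ and step variance $v$, has mean at most $v/(2\kappa)$ [13]. Apply this to the steps $\pm(\chi_h-\mathsf E\chi_h)-\kappa$, read backwards from $n$, and add the two maxima. ∎

## III. Packet Delay of a Repair Scheme

We first reduce coding to the bookkeeping of debts, and then analyze the resulting queues.

### A. Repair Plans

Fix a design load $\lambda<1$, and measure data in units for which a packet has size $\lambda$. A *repair plan* makes the following choices causally from the gains.

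Time is cut into frames. Frame $f$ introduces the next piece $V_f$ of the stream, of size $r_f$, which must already have arrived. A frame normally has one block. It may have two blocks if all gains in its first block are below $\lambda$, and then $V_f$ consists of the two packets that arrive during the frame.

Let $\Gamma_{j,f}$ be the sum of the gains of receiver $j$ over frame $f$. Define the *balance* and the set of successful receivers by

$$x_{j,f}=\Gamma_{j,f}-r_f,\qquad S_f=\{j:x_{j,f}\ge0\}.$$

A receiver $j\notin S_f$ incurs a *debt* of size $-x_{j,f}$, attached to frame $f$. A receiver $j\in S_f$ may use up to $x_{j,f}$ units to pay earlier debts. It may pay toward the debt of frame $g$ only if

$$S_f\setminus\{j\}\subseteq S_g.\tag{4}$$

At the end of each frame, receiver $j$ delivers all packets that precede the piece attached to its oldest unpaid debt. If it has no debt, it delivers all packets that have been completely introduced.

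**Lemma 2.** The schedule of a repair plan is achievable at every load $\theta<\lambda$.

*Proof.* One unit is $u=\theta\nu/\lambda$ nats. Put $\nu'=(u+\nu)/2$, and fix the horizon and the gains. Write the packets in binary and round the cuts between pieces, so that $V_f$ has at most $e^{ur_f+O(1)}$ values.

A payment of size $z$ toward the debt of frame $g$ is implemented by a *parity*. This is the value at $V_g$ of an independent uniformly random function with $\lceil e^{uz}\rceil$ possible values. The *label* of the last block of frame $f$ consists of $V_f$ and all parities paid in that frame. In a two-block frame, the label of the first block is the first packet. Distinct labels are sent as distinct coordinate vectors multiplied by $\sqrt{2\nu}$.

A label *passes* at a receiver with gain $\gamma$ if the corresponding coordinate of the output exceeds $\sqrt{2\nu'\gamma}$. The true label passes with probability tending to one. A given false label passes with probability at most $e^{-\nu'\gamma}$, independently across blocks.

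We bound the error of each decoding step assuming that earlier steps were correct. Write $\Gamma$ for the receiver's total gain in the frame being decoded. In a two-block frame, write $\Gamma=\gamma'+\gamma''$, where $\gamma'<\lambda$ is the first gain.

*Receiver $j\in S_f$ decodes at the end of frame $f$.* By (4), every parity meant for another receiver concerns a frame $g$ with $j\in S_g$. Receiver $j$ has already decoded $V_g$, so it can compute that parity. The unknowns are $V_f$ and its own parities, which give at most $e^{u\Gamma+O(1)}$ candidates.

A candidate whose labels are false in all blocks of the frame passes with probability at most $e^{-\nu'\Gamma}$. In a two-block frame there are also false candidates with the correct first packet. They number at most $e^{u(\Gamma-\lambda)+O(1)}\le e^{u\gamma''+O(1)}$, and each passes with probability at most $e^{-\nu'\gamma''}$. Both union bounds tend to zero.

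*Receiver $j\notin S_g$ decodes $V_g$ once its debts from frames $1,\dots,g$ are paid.* By induction it knows $V_1,\dots,V_{g-1}$, and hence all parities sent in frame $g$. It also holds parities of $V_g$ of total size $r_g-\Gamma$. A false candidate matches these with probability at most $e^{-u(r_g-\Gamma)}$, independently of the noise.

The expected number of matching false candidates is therefore at most $e^{u\Gamma+O(1)}$. In a two-block frame, the expected number of those with the correct first packet is at most $e^{u(\Gamma-\lambda)+O(1)}$. The same two union bounds apply.

There are finitely many decoding steps. Dominated convergence over the gains shows that the total error probability tends to zero. Finally, fix a realization of the random functions that does at least as well as the average. ∎

### B. The Repair Queues

Write $\lambda=1-\varepsilon$ with $\varepsilon\le1/4$, and fix $\eta\in(0,1/4]$. A frame has two blocks exactly when all gains in its first block are below $\eta$. This has probability $p=\Pr\{\gamma<\eta\}^N$. Every frame introduces the packets that arrive during it, so a frame of length $\ell$ has $r=\lambda\ell$. The frames are i.i.d.

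In the rest of this section, constants may depend on $N$, $\eta$ and the fading law, but not on small $\varepsilon$. The letter $c$ denotes positive constants of this kind.

Fix a receiver $j$, and let $x$ be its balance in a generic frame. Wald's identities give

$$\delta:=\mathsf Ex=(1+p)\varepsilon,\qquad \mathsf Ex^2=(1+p)\sigma^2+O(\varepsilon).\tag{5}$$

Also $\mathsf E|x|^3=O(1)$. The *class* of frame $f$ is $C_f=S_f\setminus\{j\}$. For each set $C$ of other receivers, let

$$\mu_C=\mathsf E[x^-;C_f=C],\qquad s_C=\mathsf E[x^+;C_f=C],\qquad \mu=\sum_C\mu_C.$$

In a one-block frame, $x^-=(\lambda-\gamma_{j,n})^+$. Hence $\mu\ge\alpha-\varepsilon-p$.

Receiver $j$ keeps one FIFO queue of debts for each class. Let $U_C$ be the content of queue $C$ before a frame, and put $y_C=U_C/\mu_C$ and $M=\max_Cy_C$. A positive balance in a frame of class $C\ne\emptyset$ is paid into queue $C$. A positive balance in a frame of class $\emptyset$ is paid into one queue that attains $M$. Any excess is wasted. These rules satisfy (4).

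The two-block frames serve one purpose. They make every queue depend on help from class $\emptyset$, which keeps the queues aligned. To state this, put $b_C=\mu_C-s_C$ for $C\ne\emptyset$, and $b_\emptyset=\mu_\emptyset$. Then

$$s_\emptyset=\delta+\sum_Cb_C.\tag{6}$$

**Lemma 3.** For small $\varepsilon$, we have $\mu_C\ge b_C\ge c$ for every class $C$.

*Proof.* Given $\ell=2$, the balances of the $N$ receivers are i.i.d., with mean at most $\eta+1-2\lambda\le-1/4$. Each is nonnegative with a probability between $\Pr\{\gamma\ge2\}$ and $\Pr\{\gamma\ge1\}$. Thus $\mathsf E[-x;C_f=C,\ell=2]\ge c$ for every $C$. This already proves the claim for $C=\emptyset$.

For $C\ne\emptyset$, the event $\{C_f=C,\ell=1\}$ depends only on the gains of the other receivers. Hence $\mathsf E[x;C_f=C,\ell=1]\le\varepsilon$, and $b_C=\mathsf E[-x;C_f=C]\ge c-\varepsilon$. ∎

The queues start empty. Let $\langle\cdot\rangle$ denote the upper limit, as $F\to\infty$, of the expectation averaged over the first $F$ frames.

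**Lemma 4.** As $\varepsilon\to0$, we have $\langle M\rangle\le(\sigma^2+o(1))/(2\varepsilon\mu)$.

*Proof.* Define

$$U=\sum_CU_C,\qquad \bar y=\frac U\mu,\qquad\Phi=\sum_C\frac{U_C^2}{\mu_C},\qquad\Lambda^2=\Phi-\frac{U^2}\mu=\sum_C\mu_C(y_C-\bar y)^2.$$

Primes denote values after a frame, and $\mathsf E_0$ denotes expectation given the queues before it. A frame changes a single queue $A$, to $U_A'=(U_A-x)^+$. Thus $U'=U-x+w$, where the waste satisfies $0\le w\le|x|$.

We first show that the queues stay aligned. Since $\Phi'-\Phi\le-2y_Ax+x^2/\mu_A$, equation (6) gives

$$\mathsf E_0[\Phi'-\Phi]\le-2\sum_Cb_C(M-y_C)-2\delta M+O(1).\tag{7}$$

Also $U'^2\ge U^2+2U(U'-U)\ge U^2-2Ux$. Subtract this, divided by $\mu$, from (7). Using $M\ge\bar y$ and Lemma 3, we get

$$\mathsf E_0[\Lambda'^2-\Lambda^2]\le-c\Lambda+O(1).$$

As $\Lambda$ is a seminorm of the vector of queues, $|\Lambda'-\Lambda|=O(|x|)$. The identity

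$$\Lambda'^3-\Lambda^3=\tfrac32\Lambda(\Lambda'^2-\Lambda^2)+(\Lambda'-\Lambda)^2\big(\Lambda'+\tfrac12\Lambda\big)$$

now yields $\mathsf E_0[\Lambda'^3-\Lambda^3]\le-c\Lambda^2+O(1+\Lambda)$. Summing over frames gives $\langle\Lambda^2\rangle=O(1)$.

Next we bound the waste. By (7), $\mathsf E\Phi=O(F)$ after $F$ frames, so $\mathsf EU=O(\sqrt F)$. Summing $U'=U-x+w$ therefore gives $\langle w\rangle=\delta$. By the Cauchy–Schwarz inequality,

$$\langle w^2\rangle\le\langle w\rangle^{1/2}(\mathsf E|x|^3)^{1/2}=O(\delta^{1/2}).$$

If $w>0$, then $U_A'=0$, which forces $U'=O(\Lambda')$. A second use of Cauchy–Schwarz gives $\langle U'w\rangle=O(\delta^{1/4})$.

Finally, square $U'-w=U-x$, take expectations and sum over frames. This gives

$$2\delta\langle U\rangle\le\mathsf Ex^2+2\langle U'w\rangle.$$

The lemma follows from (5) and $M\le U/\mu+O(\Lambda)$. ∎

### C. The Average Delay

**Theorem 1.** For every fixed $N$,

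$$\limsup_{\theta\to1}(1-\theta)D_N(\theta)\le\frac{\sigma^2}{2\alpha}.$$

*Proof.* Let $B^{(f)}$ be the number of undelivered packets of receiver $j$ at the end of frame $f$. Suppose its oldest unpaid debt is from frame $g$ and has class $C$. Then $B^{(f)}\le2+\sum_{h=g+1}^f\ell_h$. All later debts of class $C$ are untouched, so

$$\sum_{h=g+1}^f\frac{x_h^-\mathbf 1\{C_h=C\}}{\mu_C}\le M,$$

with $M$ evaluated after frame $f$.

For each class, apply Lemma 1 with $\kappa=p$ to the centered variables $\ell_h-(1+p)x_h^-\mathbf 1\{C_h=C\}/\mu_C$. Since $f-g\le\sum_{h=g+1}^f\ell_h$, we obtain

$$B^{(f)}\le2+\frac{(1+p)M+Z}{1-p},\qquad\mathsf EZ=O(1).$$

This also holds when there is no debt.

At the start of each block of frame $f+1$, the number of earlier packets still undelivered is at most $B^{(f)}+1$. The length $\ell_{f+1}$ is independent of $B^{(f)}$, and the first $T$ blocks lie in the first $T$ frames. Hence

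$$\sum_{n=0}^{T-1}\mathsf EB_j(n)\le(1+p)\sum_{f=0}^{T-1}\big(\mathsf EB^{(f)}+1\big).$$

Take $\eta$ so small that $p<\alpha$. By Lemma 4, the mean delay of every receiver is at most

$$\frac{(1+p)^2}{1-p}\cdot\frac{\sigma^2+o(1)}{2\varepsilon(\alpha-p)}.$$

Choose $\lambda=\theta+(1-\theta)^2$ and apply Lemma 2. Let $\theta\to1$, and then $\eta\to0$. ∎

## IV. Lower Bound on the Packet Delay

In this section $\varepsilon=1-\theta$, and future gains may be known. Fix an achievable schedule of finite mean delay $D$, a horizon $T$, and a code with parameter $\nu$. All entropies and mutual informations are computed for a fixed realization of the gains. Expectations are then taken over the gains.

### A. The Information Backlog

For a sequence $\mathbf g=(g_h)$ of nonnegative numbers, let $Y^{\mathbf g}$ be the output of a virtual receiver that observes the actual inputs through the gains $\mathbf g$. For $0\le t\le n\le T$, define

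$$J_{t,n}(\mathbf g)=\nu^{-1}I\big(W_{t+1}^n;Y^{\mathbf g}_1,\dots,Y^{\mathbf g}_n\mid W_1^t\big).$$

This is what the virtual receiver would know about the packets after $t$ if it were given the first $t$.

**Lemma 5.** The function $J_{t,n}$ is concave. Moreover, for $t\le s\le n$,

$$J_{t,n}(\mathbf g)-J_{t,n}(\mathbf g')\le J_{t,s}(\mathbf g)+\sum_{h=s+1}^n(g_h-g_h')^+.\tag{8}$$

*Proof.* Let $X$ be any real random vector with finite support, and let $\zeta$ be independent standard Gaussian noise. By [11, Sec. IV], the function

$$\boldsymbol\beta\mapsto I\big(X;\operatorname{diag}(\sqrt{\boldsymbol\beta})X+\zeta\big)$$

is concave on the nonnegative orthant. Its Hessian is $-\frac12\mathsf E[\Sigma\circ\Sigma]$, where $\Sigma$ is the posterior covariance of $X$ and $\circ$ is the entrywise product. Apply this to $(X_1,\dots,X_n)$ given each value of $W_1^t$, and average. This proves concavity.

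Independent observations of one input can be combined into an observation whose gain is the sum of their gains. Hence $Y^{\mathbf g}$ can be simulated from three observations with independent noises:

- $Y^{\mathbf g'}$ in blocks $1,\dots,n$;
- $Y^{\mathbf g}$ in blocks $1,\dots,s$;
- an observation with gains $(g_h-g'_h)^+$ in blocks $s+1,\dots,n$.

They are conditionally independent given the packets, so their mutual informations are subadditive. They contribute $\nu J_{t,n}(\mathbf g')$, $\nu J_{t,s}(\mathbf g)$, and at most $\nu\sum_{h>s}(g_h-g_h')^+$, respectively. ∎

Write $\boldsymbol\gamma_j=(\gamma_{j,h})_h$. The *information backlog* of receiver $j$ is

$$q_j(n)=\nu^{-1}H(W_1^n\mid Y_{j,1},\dots,Y_{j,n})=\theta n-J_{0,n}(\boldsymbol\gamma_j)\ge0.$$

Taking $\mathbf g'=0$ in (8) gives

$$q_j(n)\ge q_j(s)+\sum_{h=s+1}^n(\theta-\gamma_{j,h})\qquad(s\le n).\tag{9}$$

In particular, $q_j(n)\ge Q_j(n)$.

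Let $\xi=\nu^{-1}\ln2+TP_e$, where $P_e$ is the error probability given the gains. Then $\mathsf E\xi\to0$ as $\nu\to\infty$. The chain rule and Fano's inequality give

$$q_j(n)\ge\theta(n-t)-J_{t,n}(\boldsymbol\gamma_j)\qquad\text{for all }t\le n,\tag{10}$$

$$q_j(n)\le\theta(n-t)-J_{t,n}(\boldsymbol\gamma_j)+\xi\qquad\text{for }t\le K_j(n).\tag{11}$$

In particular, $q_j(n)\le B_j(n)+\xi$.

Fix $k<N$, and let $m(n)$ be the $k$-th smallest of $q_1(n),\dots,q_N(n)$. Put

$$\alpha_k=\mathsf E\Big(\frac1k\sum_{i=1}^k\gamma_{i,1}-\gamma_{k+1,1}\Big)^+.$$

By the law of large numbers, $\alpha_k\to\mathsf E(1-\gamma)^+=\alpha$. For Rayleigh fading, $\alpha_k=(1+1/k)^{-k}$.

**Lemma 6.** For every $\kappa>0$, every $j$ and every $n\le T$,

$$\big(q_j(n)-m(n)\big)^+\le(\alpha_k+\kappa)B_j(n)+Z(n)+\xi,$$

where $\mathsf EZ(n)$ is bounded by a constant depending only on $N$, $k$, $\kappa$ and $\sigma$.

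*Proof.* Let $\mathcal I$ be a set of $k$ receivers with the smallest backlogs at time $n$. The claim is trivial for $j\in\mathcal I$. Otherwise, let $t=K_j(n)$, and let $\bar{\boldsymbol\gamma}$ be the average of $\boldsymbol\gamma_i$ over $i\in\mathcal I$. Use (11) for $j$, (10) for each $i\in\mathcal I$, and Lemma 5 with $s=t$:

$$\begin{aligned}q_j(n)-m(n)&\le\frac1k\sum_{i\in\mathcal I}J_{t,n}(\boldsymbol\gamma_i)-J_{t,n}(\boldsymbol\gamma_j)+\xi\\&\le J_{t,n}(\bar{\boldsymbol\gamma})-J_{t,n}(\boldsymbol\gamma_j)+\xi\\&\le\sum_{h=t+1}^n(\bar\gamma_h-\gamma_{j,h})^++\xi.\end{aligned}$$

For each fixed pair $(\mathcal I,j)$, the summands are i.i.d. with mean $\alpha_k$. Apply Lemma 1 to every such pair, and let $Z(n)$ be the sum of the resulting variables. ∎

### B. Many Receivers

Lemma 6 charges delay for the spread of the backlogs. A code could try to reduce this spread by withholding information from receivers that are ahead. The next proof shows that this gains nothing in the limit.

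**Theorem 2.**

$$\liminf_{N\to\infty}\ \liminf_{\theta\to1}\,(1-\theta)D_N^*(\theta)\ge\frac{\sigma^2}{2\alpha}.$$

*Proof.* Fix positive integers $k,G$ and positive numbers $\kappa,b,a_0,a$ with $a_0<a$. Let $N\ge2k$, and put

$$A_0=a_0/\varepsilon,\qquad A=a/\varepsilon,\qquad L=\lceil b/\varepsilon^2\rceil,\qquad\mathcal G=\{0,L,\dots,GL\}.$$

Let $\tilde m(n)=\min(m(n),A)$. For $GL\le n\le T$, define

$$R_j=\min\Big(A_0,\ \max_{s\in\mathcal G}\sum_{h=n-s+1}^n(\theta-\gamma_{j,h})\Big),$$

and let $\tau_j$ be the smallest $s$ that attains the inner maximum. The pairs $(R_j,\tau_j)$ are i.i.d. over $j$, and their law does not depend on $n$.

Call $j$ *exceptional* if $q_j(n-s)<m(n-s)$ for some $s\in\mathcal G$. At most $k(G+1)$ receivers are exceptional. For every other receiver, (9) gives $q_j(n)\ge\tilde m(n-\tau_j)+R_j$. Consequently, every $j$ satisfies

$$\begin{aligned}\big(q_j(n)-m(n)\big)^+\ge{}&R_j+\tilde m(n-\tau_j)-\tilde m(n)\\&-A_0\mathbf 1\{m(n)>A\}-2A\,\mathbf 1\{j\text{ exceptional}\}.\end{aligned}\tag{12}$$

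Indeed, the right side is nonpositive whenever either indicator equals one.

We now average (12) over $j$ and take expectations. Let $\pi_s=\Pr\{\tau_1=s\}$, and let $\hat\pi_s$ be the fraction of receivers with $\tau_j=s$. Then

$$\sum_s\mathsf E|\hat\pi_s-\pi_s|\le\sum_s\sqrt{\pi_s/N}\le\sqrt{(G+1)/N}.$$

Since $0\le\tilde m\le A$, it follows that

$$\mathsf E\,\frac1N\sum_j\tilde m(n-\tau_j)\ge\sum_s\pi_s\,\mathsf E\tilde m(n-s)-A\sqrt{\frac{G+1}N}.$$

No independence between $\tilde m$ and the $\tau_j$ is needed here.

At least half of the receivers have $q_j(n)\ge m(n)$. Markov's inequality and $q_j(n)\le B_j(n)+\xi$ therefore give

$$A_0\Pr\{m(n)>A\}\le\frac{2a_0}a\Big(\frac1N\sum_j\mathsf EB_j(n)+\mathsf E\xi\Big).$$

Sum over $n=GL,\dots,T$. For each $s$, the differences $\mathsf E\tilde m(n-s)-\mathsf E\tilde m(n)$ telescope to a quantity that is at least $-AGL$. Bound the left side of (12) by Lemma 6, and let $\nu\to\infty$. Then divide by $T$ and let $T\to\infty$. The result is

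$$\Big(\alpha_k+\kappa+\frac{2a_0}a\Big)D\ge\mathsf ER_1-A\Big(\frac{2k(G+1)}N+\sqrt{\frac{G+1}N}\Big)-O(1).\tag{13}$$

The last constant is independent of $\theta$ and of the schedule, so (13) holds with $D_N^*(\theta)$ in place of $D$.

Let $\mathcal B$ be a standard Brownian motion. By the central limit theorem and bounded convergence,

$$\varepsilon\,\mathsf ER_1\to\mathsf E\min\Big(a_0,\ \max_{0\le i\le G}\big(\sigma\mathcal B(ib)-ib\big)\Big)\qquad(\varepsilon\to0).$$

Multiply (13) by $\varepsilon$, and let $\varepsilon\to0$ and then $N\to\infty$. The second and third terms on the right disappear. Next let $a\to\infty$, $\kappa\to0$ and $k\to\infty$, so that the coefficient on the left tends to $\alpha$.

Finally, let $a_0\to\infty$, and let the grid increase to a dense subset of $[0,\infty)$. The expectation above increases to $\mathsf E\sup_{t\ge0}(\sigma\mathcal B(t)-t)=\sigma^2/2$. ∎

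Theorems 1 and 2 together prove (1), for both $D_N$ and $D_N^*$.

## V. Packet Delay with Two Receivers

In this section the fading is Rayleigh. Lack of memory gives $\mathsf E(\gamma_{1,n}-\gamma_{2,n})^+=1/2$. We show that the optimal average delay is then governed by the larger of the two reference queues.

**Theorem 3.** For Rayleigh fading,

$$\lim_{\theta\to1}(1-\theta)D_2(\theta)=\lim_{\theta\to1}(1-\theta)D_2^*(\theta)=\frac34.$$

Moreover, $\liminf_{\theta\to1}(1-\theta)D_N^*(\theta)\ge3/4$ for every $N\ge2$.

*Proof of the upper bound.* Run (2) with the design load $\lambda=1-\varepsilon$ in place of $\theta$. Put

$$P_j(n)=\lambda n-Q_j(n)=\min\big(P_j(n-1)+\gamma_{j,n},\lambda n\big),\qquad P(n)=\max_jP_j(n).$$

Use one-block frames with $r_n=P(n)-P(n-1)\ge0$, and pay debts oldest first. The difference $G_j(n)=P(n)-P_j(n)$ satisfies

$$G_j(n)=\big(G_j(n-1)+r_n-\gamma_{j,n}\big)^+,$$

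so it is the total unpaid debt of receiver $j$. At every time, one of $G_1,G_2$ is zero. Thus, whenever one receiver incurs a debt, the other belongs to $S_n$. Condition (4) follows, and this is a repair plan.

Fix a small $\kappa>0$, and let $\varepsilon<\kappa$. Apply Lemma 1 at time $n$ to both sequences of gains and to both sequences $(\gamma_{i,h}-\gamma_{j,h})^+$ with $i\ne j$. Let $Z$ be the sum of the resulting variables, so that $\mathsf EZ=O(1/\kappa)$.

Suppose the oldest unpaid debt of receiver $j$ is from block $g$, and let $i$ be the other receiver. For $g\le h\le n$ we have $G_j(h)>0$, hence $P(h)=P_i(h)$ and $r_h\le\gamma_{i,h}$. The amount of data from piece $V_g$ onward is therefore

$$\lambda n-P(g-1)=Q_i(n)+\sum_{h=g}^nr_h\le Q_i(n)+(1+\kappa)(n-g+1)+Z.\tag{14}$$

For $h>g$, the difference $\gamma_{i,h}-r_h$ is the unused service of reference queue $i$. By (2), its sum over $g<h\le n$ is at most

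$$\max_{g\le v\le n}\sum_{h=g+1}^v(\gamma_{i,h}-\lambda)\le3\kappa(n-g)+2Z.$$

The debts incurred after block $g$ are untouched, so

$$G_j(n)\ge\sum_{h=g+1}^n(r_h-\gamma_{j,h})^+\ge\Big(\frac12-4\kappa\Big)(n-g)-3Z.$$

Substituting this bound on $n-g$ in (14) gives

$$\lambda B_j(n)\le\min_iQ_i(n)+(2+O(\kappa))\,G_j(n)+O(1+Z).$$

This also holds when $j$ has no debt. Now $G_1(n)+G_2(n)=|Q_1(n)-Q_2(n)|$. Adding the two inequalities yields

$$\lambda\,\frac{B_1(n)+B_2(n)}2\le(1+O(\kappa))\max_iQ_i(n)+O(1+Z).$$

Take $\lambda=\theta+(1-\theta)^2$, and use Lemma 2 and (3). Letting $\kappa\to0$ gives the upper bound.

*Proof of the lower bound.* Return to the notation of Section IV, with $\varepsilon=1-\theta$ and any $N\ge2$. Consider receivers 1 and 2. Fix $a>0$, and put $L=\lceil a/\varepsilon\rceil$. For $1\le t\le T-L$, let $n_j$ be the block in which receiver $j$ delivers packet $t$, and put $d_j=n_j-t$, possibly infinite.

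By (9), the quantities

$$w_j(h)=q_j(h)-q_j(h-1)-\theta+\gamma_{j,h}$$

are nonnegative. Let $\Delta(t)$ be the sum of the following terms, taken over both ordered pairs $(i,j)$ of the two receivers:

$$\sum_{h=t+1}^{t+L}w_j(h),\qquad\max_{s\le L}\Big|\sum_{h=t+1}^{t+s}(\theta-\gamma_{j,h})\Big|,\qquad\max_{s\le L}\Big|\sum_{h=t+1}^{t+s}\Big((\gamma_{i,h}-\gamma_{j,h})^+-\frac12\Big)\Big|.$$

The first two terms together bound $|q_j(n)-q_j(t)|$ for $t\le n\le t+L$.

Suppose $d_1\le d_2\le L$. Inequality (8) gives

$$J_{t,n_2}(\boldsymbol\gamma_1)-J_{t,n_2}(\boldsymbol\gamma_2)\le J_{t,n_1}(\boldsymbol\gamma_1)+\sum_{h=n_1+1}^{n_2}(\gamma_{1,h}-\gamma_{2,h})^+.$$

Apply (10) to the first $J$ and (11) to the other two. We obtain

$$q_2(n_2)\le\theta d_1+q_1(n_2)-q_1(n_1)+\sum_{h=n_1+1}^{n_2}(\gamma_{1,h}-\gamma_{2,h})^++2\xi.$$

Hence $q_2(t)\le\frac12(d_1+d_2)+3\Delta(t)+2\xi$. The same bound holds for $q_1(t)$, because (11) gives $q_1(n_1)\le d_1+\xi$.

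The case $d_2\le d_1\le L$ is symmetric. Since $q_j\ge Q_j$, in all cases we have

$$\frac12\sum_{j=1}^2\min(d_j,L+1)\ge\min\Big(\frac L2,\ \max_{j=1,2}Q_j(t)\Big)-3\Delta(t)-2\xi.\tag{15}$$

The sum of the left side over $t\le T-L$ is at most $\frac12\sum_{n\le T}(B_1(n)+B_2(n))$.

It remains to bound $\Delta$. By Doob's inequality, the maxima in its definition have mean $O(\sqrt L+\varepsilon L)$. Also,

$$\sum_{h=1}^T\mathsf Ew_j(h)=\mathsf Eq_j(T)+\varepsilon T\le\mathsf EB_j(T)+\mathsf E\xi+\varepsilon T,$$

and each $w_j(h)$ occurs in $\Delta(t)$ for at most $L$ values of $t$.

Because $D$ is finite, there is a sequence $T\to\infty$ along which $\sum_j\mathsf EB_j(T)$ stays bounded. Sum (15) over $t$, take expectations, and average over all pairs of receivers. Let $\nu\to\infty$, divide by $T$, and follow this sequence. We get

$$D\ge\mathsf E\min\Big(\frac L2,\ \max(Q_1,Q_2)\Big)-O(\sqrt L+\varepsilon L).$$

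Multiply by $\varepsilon$ and let $\varepsilon\to0$. The right side tends to $\mathsf E\min(a/2,\max(E_1,E_2))$, where $E_1,E_2$ are independent exponentials of mean $1/2$. As $a\to\infty$, this increases to $3/4$. ∎

## VI. Numerical Results

We evaluate (1) for Nakagami-$m$ fading, which also describes a receiver that combines $m$ independent Rayleigh branches. Here $\sigma^2=1/m$ and $\alpha=m^{m-1}e^{-m}/\Gamma(m)$, where $\Gamma$ is Euler's gamma function. The many-receiver constant is therefore $\Gamma(m)e^m/(2m^m)$.

The table lists the limiting values of $(1-\theta)D$, computed from these formulas.

| $m$ | One receiver | Many receivers | Ratio |
|---|---|---|---|
| 1 (Rayleigh) | 0.500 | 1.359 | 2.718 |
| 2 | 0.250 | 0.924 | 3.695 |
| 4 | 0.125 | 0.640 | 5.119 |
| 8 | 0.063 | 0.448 | 7.164 |

By Stirling's formula, the many-receiver constant is asymptotic to $\sqrt{\pi/(2m)}$, whereas the single-receiver constant is $1/(2m)$. Thus diversity reduces the optimal multicast constant only as the square root of the number of branches.

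## VII. Conclusion

In the long-block, constant power model with known gains, the heavy-traffic delay law of [1] extends to any fixed number of Rayleigh receivers with a loss of at most a factor $e$. As the number of receivers grows, no code can do better, even with perfect channel prediction. With two receivers the loss is exactly $3/2$.

For each finite $N\ge3$, our bounds place the factor between $3/2$ and $e$ without determining it. The lower-order terms in Theorem 1 depend on $N$, so the results do not cover $N$ growing at an arbitrary rate as $\theta\to1$. We also leave open the optimal constants under delayed channel knowledge or output feedback.
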